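# Reverse Data Processing and the Erasure Channel: Complementarity, Rigidity and a Qubit Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expansion and contraction coefficients of a quantum channel are the smallest and the largest fraction of relative entropy that it preserves. The erasure channel is the standard example with a positive expansion coefficient. We ask how much of its behaviour these coefficients force on an arbitrary finite-dimensional channel with input dimension $d\ge2$. We first prove that the expansion coefficient of a channel and the contraction coefficient of its complement add up to at most one. We then determine when the two coefficients of a channel coincide, up to reversible processing of the output. For $d\ge3$ this happens only for erasure channels, and a channel whose coefficients differ by $\varepsilon$ is within Le Cam distance $64d^4\sqrt\varepsilon$ of one. For $d=2$ there is exactly one further building block: the optimal universal $1\to2$ cloner, which multiplies every relative entropy by $2/3$. As an application, a channel with expansion coefficient $\lambda\ge1/2$ is level-1 less noisy and has quantum capacity at least $(2\lambda-1)\log d$, with equality only for channels equivalent to erasure.

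## 1 Introduction

Noise makes quantum states harder to tell apart. For the relative entropy $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$, this is expressed by the data processing inequality (DPI), which says that $D(\mathcal N(\rho)\|\mathcal N(\sigma))\le D(\rho\|\sigma)$ for every quantum channel $\mathcal N$ [2]. The size of the loss is described by the *contraction coefficient* [3–5] and the *expansion coefficient* [6–8],
$$
\eta_{\mathcal N}=\sup\frac{D(\mathcal N(\rho)\|\mathcal N(\sigma))}{D(\rho\|\sigma)},\qquad
\check\eta_{\mathcal N}=\inf\frac{D(\mathcal N(\rho)\|\mathcal N(\sigma))}{D(\rho\|\sigma)},
$$
both taken over pairs with $0<D(\rho\|\sigma)<\infty$. A channel with $\check\eta_{\mathcal N}>0$ satisfies a *reverse DPI*. Throughout, all systems are finite-dimensional and the input dimension is $d\ge2$.

Belzig, Gao, Smith and Wu [1] proved that no non-unitary channel with output dimension at most $d$ satisfies a reverse DPI. They therefore turned to relative coefficients of pairs of channels. Later work extended their theorem to $f$-divergences [9], computed the relative coefficients of amplitude damping channels [10], and added reference systems [11].

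With a larger output a reverse DPI is possible. The example given in [1] is the erasure channel
$$
\mathcal E_\lambda(\rho)=\lambda\rho\oplus(1-\lambda)\operatorname{tr}\rho ,
$$
which we label by its transmission probability. Its two coefficients both equal $\lambda$, and its complementary channel is $\mathcal E_{1-\lambda}$. In this work we ask how much of this behaviour is forced by the coefficients alone. If the receiver keeps a fraction $\lambda$ of every relative entropy, must the environment lose that fraction? If the two coefficients agree, must the channel be an erasure channel?

The first answer is always yes.

**Theorem 1.1** (cf. Theorem 3.1). *Every quantum channel $\mathcal N$ and its complement $\mathcal N^c$ satisfy*
$$\check\eta_{\mathcal N}+\eta_{\mathcal N^c}\le1 .$$

There is no such trade-off for an individual pair of states: complete dephasing delivers diagonal states intact to both the receiver and the environment.

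The second answer depends on the dimension. Call two channels *equivalent* if each is obtained from the other by applying a channel to its output. The Le Cam distance $\Delta$, defined in Section 2, is the error of these two simulations in diamond norm. Let $\Pi$ be the projection onto the symmetric subspace of two qubits, and let
$$\mathcal C(\rho)=\tfrac23\,\Pi(\rho\otimes I)\Pi$$
be the optimal universal qubit cloner [12, 13].

**Theorem 1.2** (cf. Theorems 4.1 and 5.1). *Let $\mathcal N$ be a quantum channel and $\lambda=\check\eta_{\mathcal N}$.*

1. *If $d\ge3$, then $\Delta(\mathcal N,\mathcal E_\lambda)\le64d^4\sqrt{\eta_{\mathcal N}-\check\eta_{\mathcal N}}$. In particular, $\eta_{\mathcal N}=\check\eta_{\mathcal N}$ if and only if $\mathcal N$ is equivalent to an erasure channel.*
2. *If $d=2$, then $\eta_{\mathcal N}=\check\eta_{\mathcal N}$ if and only if $\mathcal N$ is equivalent to a flagged mixture*
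$$\Psi_{p,q}(\rho)=p\rho\oplus q\,\mathcal C(\rho)\oplus(1-p-q)\operatorname{tr}\rho,\qquad p,q\ge0,\quad p+q\le1 .$$
*In that case $\lambda=p+2q/3$.*

Together, the two theorems show that erasure is the unique worst case for the quantum capacity $Q$.

**Theorem 1.3** (cf. Theorem 6.1). *If $\lambda=\check\eta_{\mathcal N}\ge1/2$, then $\mathcal N$ is level-1 less noisy and $Q(\mathcal N)\ge(2\lambda-1)\log d$. Equality holds if and only if $\mathcal N$ is equivalent to $\mathcal E_\lambda$.*

Theorem 1.1 is an information–disturbance relation. The relations of [14, 15] connect almost perfect transmission with an almost constant complementary channel. Trade-offs for Fisher information are known for measurements [16] and, for complementary channels, for two conjugate parameters of a pure state [17]. The closest earlier bound on contraction coefficients is the Doeblin bound [8], [11, Proposition 2]. It gives $\eta_{\mathcal N^c}\le1-\lambda$ when $\mathcal N$ can be degraded to $\mathcal E_\lambda$. That hypothesis implies $\check\eta_{\mathcal N}\ge\lambda$, and it is strictly stronger: the cloner has $\check\eta_{\mathcal C}=2/3$ but cannot be degraded to any $\mathcal E_\lambda$ with $\lambda>0$.

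For Theorem 1.2, the case $\lambda=1$ follows from Petz's sufficiency theorem [18]. There are also Wigner-type theorems for relative entropy preservers from a state space to itself [19, 20]. We are not aware of an earlier classification for $0<\lambda<1$, where the output must be larger than the input. The output spectrum and the quantum capacity of the cloner are known [21].

Our results can be summarized under three headings.

1. **Complementarity.** A reverse DPI for a channel gives a strong DPI for its complement, with a sharp constant that involves no dimension.
2. **Rigidity.** We classify the channels that rescale relative entropy. For $d\ge3$ the classification is stable, uniformly in the output dimension and with the optimal exponent $1/2$.
3. **Capacities.** The expansion coefficient gives sharp lower bounds on capacities. However, the output relative entropies of a qubit-input channel do not determine whether its quantum capacity is zero.

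Section 2 collects the tools, and Section 3 proves the complementarity relation. Sections 4 and 5 treat $d\ge3$ and $d=2$. Section 6 contains the applications, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Quantum channels and their comparison

Logarithms are natural, and $S$ is the von Neumann entropy. For a unit vector $|\psi\rangle$ we write $\psi=|\psi\rangle\langle\psi|$, and for a projection $P$ we write $P^\perp=I-P$. The Hilbert–Schmidt inner product is $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$, and $\mathcal N^*$ is the corresponding adjoint. An isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ defines the complementary channels $\mathcal N(\rho)=\operatorname{tr}_EV\rho V^\dagger$ and $\mathcal N^c(\rho)=\operatorname{tr}_BV\rho V^\dagger$.

For channels with the same input, the Le Cam distance (see, e.g., [22]) is
$$
\Delta(\mathcal N,\mathcal M)=\max\Big\{\min_{\mathcal R}\|\mathcal R\circ\mathcal N-\mathcal M\|_\diamond,\ \min_{\mathcal S}\|\mathcal S\circ\mathcal M-\mathcal N\|_\diamond\Big\},
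$$
where $\mathcal R$ and $\mathcal S$ range over channels. Equivalence means $\Delta=0$. By data processing, equivalent channels have the same coefficients, coherent information and capacities. We may therefore shrink $\mathcal H_B$ and assume that $\mathcal N(I)$ is invertible.

A Hermiticity-preserving map $\Phi$ on $d\times d$ matrices satisfies
$$\|\Phi\|_\diamond\le2d\max_\psi\|\Phi(\psi)\|_1. \tag{1}$$
Indeed, the diamond norm is attained at a pure input, whose Schmidt coefficients obey $\sum_{ij}s_is_j\le d$. Moreover, each $|i\rangle\langle j|$ is a combination of pure states with coefficients of total modulus at most $2$.

We call $\mathcal N$ *less noisy* if $D(\mathcal N(\rho)\|\mathcal N(\sigma))\ge D(\mathcal N^c(\rho)\|\mathcal N^c(\sigma))$ whenever $D(\rho\|\sigma)<\infty$. This is the level-1 notion used in [1]; see [5, Proposition 2.3].

### 2.2 The BKM metric

Call $X$ *tangent* at a state $\sigma$ if $X$ is traceless, Hermitian and supported in $\operatorname{supp}\sigma$. The Bogoliubov–Kubo–Mori (BKM) metric is
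$$
g_\sigma(X)=-\frac{d^2}{dt^2}S(\sigma+tX)\Big|_{t=0}=\int_0^\infty\operatorname{tr}\big[X(\sigma+r)^{-1}X(\sigma+r)^{-1}\big]\,dr .
$$

**Lemma 2.1** ([1, Lemma 4.1]). *The coefficient $\eta_{\mathcal N}$ is the supremum of $g_{\mathcal N(\sigma)}(\mathcal N(X))/g_\sigma(X)$ over all states $\sigma$ and all nonzero $X$ tangent at $\sigma$.*

We use a standard decomposition of this metric (compare [3]):
$$
g_\sigma(X)=\int_0^1g_{\sigma,s}(X)\,ds,\qquad
g_{\sigma,s}(X)=\sup_Y\Big\{2\operatorname{Re}\langle Y,X\rangle-s\operatorname{tr}\sigma YY^\dagger-(1-s)\operatorname{tr}\sigma Y^\dagger Y\Big\}. \tag{2}
$$
The supremum is over all complex matrices. In an eigenbasis of $\sigma$ it equals $\sum_{ij}|X_{ij}|^2/(s\sigma_i+(1-s)\sigma_j)$, summed over the support. Thus (2) follows from $\int_0^1\frac{ds}{sa+(1-s)b}=\int_0^\infty\frac{dr}{(a+r)(b+r)}$.

Define
$$\operatorname{Var}_\sigma(Y)=\operatorname{tr}\sigma Y^\dagger Y-|\operatorname{tr}\sigma Y|^2=\min_{y\in\mathbb C}\operatorname{tr}\sigma(Y-y)^\dagger(Y-y).$$
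Since $X$ is traceless, optimizing over scalar shifts of $Y$ gives
$$
g_{\sigma,s}(X)=\sup_Y\Big\{2\operatorname{Re}\langle Y,X\rangle-s\operatorname{Var}_\sigma(Y^\dagger)-(1-s)\operatorname{Var}_\sigma(Y)\Big\}. \tag{3}
$$

### 2.3 Unambiguous tests

For a pure input $\psi$, let $P_\psi$ be the projection onto $\ker\mathcal N(I-\psi)$, and put $t_\psi=\operatorname{tr}P_\psi\mathcal N(\psi)$. Then
$$P_\psi\mathcal N(\phi)=\mathcal N(\phi)P_\psi=0\qquad\text{for all }\phi\perp\psi. \tag{4}$$
The next lemma is a quantitative form of the support argument in [1, Theorem 3.1].

**Lemma 2.2.** *For every pure state $\psi$, we have $\mathcal N^*(P_\psi)=t_\psi\psi$ and $t_\psi\ge\check\eta_{\mathcal N}$.*

*Proof.* The positive operator $\mathcal N^*(P_\psi)$ has zero trace against $I-\psi$, which gives the first claim.

For $0<x<1$, let $\sigma_x=(I-\psi+x\psi)/(d-1+x)$. Then $D(\psi\|\sigma_x)\ge\log(1/x)$ and $\sigma_x\ge(I-\psi+xI)/(2d)$. Hence $\mathcal N(\sigma_x)\ge a(P_\psi^\perp+xP_\psi)$ for some $a>0$ independent of $x$. Operator monotonicity of the logarithm gives
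$$D(\mathcal N(\psi)\|\mathcal N(\sigma_x))\le t_\psi\log(1/x)-\log a .$$
Divide by $D(\psi\|\sigma_x)$ and let $x\to0$. ∎

## 3 Complementarity of expansion and contraction

**Theorem 3.1.** *For every quantum channel $\mathcal N$, we have $\eta_{\mathcal N^c}\le1-\check\eta_{\mathcal N}$. Erasure channels attain equality.*

Lemma 2.2 provides one test for each pure state, and these tests need not be jointly measurable. We combine them using the following theorem on the operator norm.

**Lemma 3.2** (Bhatia–Šemrl [23, Theorem 1.1]). *Let $A,G$ be square complex matrices with $\|A\|\le\|A+zG\|$ for all $z\in\mathbb C$. Then there is a unit vector $x$ with $\|Ax\|=\|A\|$ and $\langle Ax,Gx\rangle=0$.*

The main step is a contraction of variances.

**Lemma 3.3.** *Let $\lambda=\check\eta_{\mathcal N}$, let $Y$ be any operator on $\mathcal H_E$, and put $Z=(\mathcal N^c)^*(Y)$. For every input state $\sigma$,*
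$$\operatorname{Var}_\sigma(Z)\le(1-\lambda)\operatorname{Var}_{\mathcal N^c(\sigma)}(Y).$$

*Proof.* Put $L=(I\otimes Y)V-VZ$. Then $V^\dagger L=0$ and $L^\dagger L=(\mathcal N^c)^*(Y^\dagger Y)-Z^\dagger Z$, so
$$\operatorname{tr}\sigma L^\dagger L=\operatorname{Var}_{\mathcal N^c(\sigma)}(Y)-\operatorname{Var}_\sigma(Z). \tag{5}$$
This settles the case $\lambda=0$. Assume $\lambda>0$.

Fix a pure state $\psi$ and write $t=t_\psi$. By Lemma 2.2, $V^\dagger(P_\psi\otimes I)V=t\psi$. Thus the vector $|v\rangle=(P_\psi\otimes I)V|\psi\rangle$ satisfies
$$(P_\psi\otimes I)V=|v\rangle\langle\psi|,\qquad\langle v|v\rangle=t,\qquad V^\dagger|v\rangle=t|\psi\rangle .$$
Since $P_\psi\otimes I$ fixes $|v\rangle$ and commutes with $I\otimes Y$,
$$\langle v|(I\otimes Y)V=t\,y_\psi\langle\psi|,\qquad y_\psi:=t^{-1}\langle v|I\otimes Y|v\rangle .$$
It follows that $\langle v|L=-t\langle\psi|(Z-y_\psi)$. Set $|w\rangle=-t^{-1}(I-VV^\dagger)|v\rangle$. Because $L^\dagger V=0$,
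$$(Z-y_\psi)^\dagger|\psi\rangle=L^\dagger|w\rangle,\qquad\langle w|w\rangle=\frac{1-t}{t}\le\frac{1-\lambda}{\lambda}.$$
For $r>0$, let $G=(L^\dagger L+rI)^{-1/2}$. Then $\|GL^\dagger\|\le1$, and therefore
$$\big\|G(Z-y_\psi)^\dagger|\psi\rangle\big\|^2\le\frac{1-\lambda}{\lambda}\qquad\text{for every }\psi. \tag{6}$$

We now remove the dependence of the scalar on $\psi$. Choose $y\in\mathbb C$ to minimize the norm of $A=G(Z-y)^\dagger$, and let $|\psi\rangle$ be the vector given by Lemma 3.2. Since $A|\psi\rangle$ is orthogonal to $G|\psi\rangle$, inequality (6) yields
$$\|A\|^2=\|A|\psi\rangle\|^2\le\big\|A|\psi\rangle+(\bar y-\bar y_\psi)G|\psi\rangle\big\|^2\le\frac{1-\lambda}{\lambda}.$$
Conjugating the resulting bound on $AA^\dagger$ by $G^{-1}$ gives
$$(Z-y)^\dagger(Z-y)\le\frac{1-\lambda}{\lambda}(L^\dagger L+rI).$$
Hence $\lambda\operatorname{Var}_\sigma(Z)\le(1-\lambda)(\operatorname{tr}\sigma L^\dagger L+r)$. Let $r\to0$ and substitute (5). ∎

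*Proof of Theorem 3.1.* Let $\lambda=\check\eta_{\mathcal N}$. If $\lambda=1$, Lemma 3.3 shows that every $(\mathcal N^c)^*(Y)$ is a scalar. Then $\mathcal N^c$ is constant and $\eta_{\mathcal N^c}=0$.

Otherwise, let $X$ be tangent at $\sigma$. Use (3), and apply Lemma 3.3 to both $Y$ and $Y^\dagger$:
$$
g_{\mathcal N^c(\sigma),s}(\mathcal N^c(X))\le\sup_Z\Big\{2\operatorname{Re}\langle Z,X\rangle-\frac{s\operatorname{Var}_\sigma(Z^\dagger)+(1-s)\operatorname{Var}_\sigma(Z)}{1-\lambda}\Big\}=(1-\lambda)\,g_{\sigma,s}(X).
$$
Integrating over $s$ and applying Lemma 2.1 proves the inequality. Equality for $\mathcal E_\lambda$ holds because its complement is $\mathcal E_{1-\lambda}$. ∎

## 4 Rigidity of erasure channels in dimension at least three

In this section we write $\lambda=\check\eta_{\mathcal N}$, $\varepsilon=\eta_{\mathcal N}-\check\eta_{\mathcal N}$ and $\delta=4\sqrt\varepsilon$.

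**Theorem 4.1.** *If $d\ge3$, then $\Delta(\mathcal N,\mathcal E_\lambda)\le64d^4\sqrt\varepsilon$.*

Split each output as $\mathcal N(\psi)=a_\psi+b_\psi$, where
$$a_\psi=\mathcal N(\psi)P_\psi=\mathcal N(I)P_\psi,\qquad b_\psi=\mathcal N(\psi)P_\psi^\perp .$$
For an erasure channel these are the transmitted and the erased part. In general they need not be Hermitian. The key fact is that orthogonal inputs have almost the same erased part.

**Lemma 4.2.** *For any $d\ge2$ and any orthogonal pure states $\psi,\phi$,*
$$\lambda\le t_\psi\le\lambda+\delta,\qquad\|b_\psi-b_\phi\|_1\le\delta .$$

*Proof.* Take $\sigma=(\psi+\phi)/2$ and $X=(\psi-\phi)/2$, so that $g_\sigma(X)=1$. Put $\omega=\mathcal N(\sigma)$ and $Y=P_\psi-P_\phi$. By (4),
$$\operatorname{tr}Y\mathcal N(X)=\operatorname{tr}Y\omega Y=\tfrac12(t_\psi+t_\phi).$$
Let $f(s)=\mathcal N(X)-s\omega Y-(1-s)Y\omega$. Testing (2) with $Y+rU$, where $r$ is real and $U$ is unitary, gives
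$$g_{\omega,s}(\mathcal N(X))\ge\tfrac12(t_\psi+t_\phi)+2r\operatorname{Re}\langle U,f(s)\rangle-r^2 .$$
Optimize over $U$ and $r$, integrate over $s$, and apply Lemma 2.1:
$$\lambda+\varepsilon\ge\tfrac12(t_\psi+t_\phi)+\int_0^1\|f(s)\|_1^2\,ds .$$
Since $t_\psi,t_\phi\ge\lambda$, the integral is at most $\varepsilon$, and $t_\psi\le\lambda+2\varepsilon\le\lambda+\delta$.

As $f$ is affine, $f(1)=\int_0^1(6s-2)f(s)\,ds$. Since $\int_0^1(6s-2)^2ds=4$, the Cauchy–Schwarz inequality gives $\|f(1)\|_1\le2\sqrt\varepsilon$. Finally, $f(1)=(b_\psi-b_\phi)/2$ by (4). ∎

*Proof of Theorem 4.1.* **Step 1: the erased part is almost constant.** Given any two pure states $\psi,\phi$, choose a pure state $\xi$ orthogonal to both. This is possible because $d\ge3$. By (4), $P_\phi b_\xi=0$, so Lemma 4.2 gives
$$\|b_\psi-b_\phi\|_1\le2\delta,\qquad\|P_\phi b_\psi\|_1\le\delta\qquad\text{for all }\psi,\phi. \tag{7}$$
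The case $\phi=\psi$ reads $\|P_\psi\mathcal N(\psi)P_\psi^\perp\|_1\le\delta$. Hence $\|a_\psi-a_\psi^\dagger\|_1\le2\delta$.

**Step 2: construction of a flag.** Fix an orthonormal basis $\psi_1,\dots,\psi_d$ and let $H=\sum_iP_{\psi_i}$. By (4), $(I-H)\mathcal N(I)=\sum_ib_{\psi_i}^\dagger$, so $(I-H)a_\psi=\sum_i(P_\psi b_{\psi_i})^\dagger$. By (7), both $\|Hb_\psi\|_1$ and $\|(I-H)a_\psi\|_1$ are at most $d\delta$.

Define $K=\min(H,1)$ by functional calculus. Then $K$ is a contraction times $H$, and $I-K$ is a contraction times $I-H$. Therefore
$$\|Kb_\psi\|_1\le d\delta,\qquad\|(I-K)a_\psi\|_1\le d\delta .$$
These bounds give $\|K\mathcal N(\psi)-a_\psi\|_1\le2d\delta$. Taking adjoints and using Step 1, we get $\|\mathcal N(\psi)K-a_\psi\|_1\le(2d+2)\delta$. Multiplying by $K$ on the left then gives $\|K\mathcal N(\psi)K-a_\psi\|_1\le(3d+2)\delta$.

Put $\mathcal F(X)=K\mathcal N(X)K$ and $\kappa=4d\delta\ge(3d+3)\delta$. Since $\operatorname{tr}a_\psi=t_\psi$,
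$$\|\mathcal F(\psi)-a_\psi\|_1\le\kappa,\qquad|\operatorname{tr}\mathcal F(\psi)-\lambda|\le\kappa\qquad\text{for all }\psi. \tag{8}$$

**Step 3: simulating $\mathcal N$ from $\mathcal E_\lambda$.** By (8), $\mathcal F^*(I)\le(\lambda+\kappa)I$. So there is a channel $\mathcal S_1$ such that $(\lambda+\kappa)\mathcal S_1-\mathcal F$ is completely positive. This difference sends each state to a positive operator of trace at most $2\kappa$. Thus $\|\lambda\mathcal S_1(\psi)-a_\psi\|_1\le4\kappa$.

The positive operator $b=P_{\psi_1}^\perp\mathcal N(\psi_1)P_{\psi_1}^\perp$ has trace in $[1-\lambda-\delta,\,1-\lambda]$. By (7), it is within $3\delta$ of every $b_\psi$. Choose a state $\tau$ with $(1-\lambda)\tau\ge b$. Then $\|(1-\lambda)\tau-b_\psi\|_1\le4\delta\le\kappa$.

Let $\mathcal S$ apply $\mathcal S_1$ to a transmitted state and prepare $\tau$ on an erasure. We obtain
$$\|\mathcal S\circ\mathcal E_\lambda(\psi)-\mathcal N(\psi)\|_1\le5\kappa. \tag{9}$$

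**Step 4: simulating $\mathcal E_\lambda$ from $\mathcal N$.** We apply the filter $K$, followed by Petz's transpose map [18] for $\mathcal F$. With $W=\mathcal F(I)$, and inverses taken on its support, set
$$\mathcal R_1(Z)=\mathcal F^*\big(W^{-1/2}KZKW^{-1/2}\big),\qquad\mathcal T=\mathcal R_1\circ\mathcal N .$$
The map $\mathcal R_1$ is completely positive and trace non-increasing, and $\operatorname{tr}\mathcal T(X)=\operatorname{tr}\mathcal F(X)$. On the real Hilbert space of Hermitian matrices, $\mathcal T$ is self-adjoint, because
$$\langle X,\mathcal T(X')\rangle=\big\langle W^{-1/4}\mathcal F(X)W^{-1/4},\,W^{-1/4}\mathcal F(X')W^{-1/4}\big\rangle .$$
For Hermitian $X$ we also have $\|\mathcal T(X)\|_1\le\operatorname{tr}\mathcal F(|X|)\le(\lambda+\kappa)\|X\|_1$. So the eigenvalues of $\mathcal T$ are at most $\lambda+\kappa$, and $\mathcal L=(\lambda+\kappa)\operatorname{id}-\mathcal T$ is positive semidefinite on this space.

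Apply $\|u\|_2^2\ge2\langle v,u\rangle-\|v\|_2^2$ with $u=W^{-1/4}\mathcal F(\psi)W^{-1/4}$ and $v=W^{1/4}P_\psi W^{1/4}$. Since $\|v\|_2^2\le\operatorname{tr}P_\psi W$,
$$
\langle\psi,\mathcal T(\psi)\rangle\ge\operatorname{tr}P_\psi\mathcal F(\psi)-\operatorname{tr}P_\psi\mathcal F(I-\psi)\ge\lambda-d\kappa .
$$
The last step uses (8), together with $\operatorname{tr}P_\psi a_\psi=t_\psi$ and $P_\psi a_\phi=0$ for $\phi\perp\psi$.

Thus $\langle\psi,\mathcal L(\psi)\rangle\le(d+1)\kappa$ for every pure $\psi$. The Cauchy–Schwarz inequality for $\mathcal L$ gives $|\langle\phi,\mathcal L(\psi)\rangle|\le(d+1)\kappa$ for all pure $\phi,\psi$. Hence $\|\mathcal L(\psi)\|_1\le d(d+1)\kappa$.

Complete $\mathcal R_1$ to a channel $\mathcal R$ that declares an erasure with the remaining probability. By (8),
$$\|\mathcal R\circ\mathcal N(\psi)-\mathcal E_\lambda(\psi)\|_1\le(d^2+d+2)\kappa. \tag{10}$$
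The right sides of (9) and (10) are at most $2d^2\kappa$. By (1), $\Delta(\mathcal N,\mathcal E_\lambda)\le4d^3\kappa=64d^4\sqrt\varepsilon$. ∎

**Remark 4.3.** The exponent $1/2$ is optimal. Let $\mathcal M_\theta$ measure $\{\psi,I-\psi\}$ and flip the outcome with probability $(1-\theta)/2$, where $0<\theta<1$. This channel is not injective, so $\check\eta_{\mathcal M_\theta}=0$. The binary symmetric channel has contraction coefficient $\theta^2$, so $\eta_{\mathcal M_\theta}\le\theta^2$.

Write $\Delta=\Delta(\mathcal M_\theta,\mathcal E_\mu)$ for any $\mu\in[0,1]$, and take $\phi\perp\psi$. The inputs $(|\psi\rangle\pm|\phi\rangle)/\sqrt2$ give $\mu\le\Delta$. The inputs $\psi,\phi$ give $\theta\le\mu+\Delta$. Hence $\Delta\ge\theta/2$.

## 5 The qubit case and the cloning channel

Step 1 above is unavailable for qubits, and the conclusion of Theorem 4.1 fails. Recall that the coherent information is $I_c(\mathcal N,\rho)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$.

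**Theorem 5.1.** *A channel with $d=2$ satisfies $\eta_{\mathcal N}=\check\eta_{\mathcal N}$ if and only if it is equivalent to some $\Psi_{p,q}$. The pair $(p,q)$ is unique, the common coefficient is $\lambda=p+2q/3$, and*
$$I_c(\Psi_{p,q},I/2)=(2\lambda-1)\log2+\frac q3\log\frac{27}{16}. \tag{11}$$

The proof rests on an algebraic classification.

**Lemma 5.2.** *Let $\Theta:\mathbb M_2\to\mathbb M_n$ be unital and completely positive. Suppose that $\Theta(\psi)$ has spectrum in $\{0,\frac12,1\}$ for every pure state $\psi$. Then, up to a unitary,*
$$\Theta(X)=(X\otimes I_{G_1})\oplus\big(\Pi(X\otimes I)\Pi\otimes I_{G_2}\big)\oplus\tfrac12\operatorname{tr}(X)I_{G_0}, \tag{12}$$
*where $\Pi(X\otimes I)\Pi$ acts on the symmetric subspace and the spaces $G_j$ may be zero.*

*Proof.* Write $\Theta(X)=J^\dagger(X\otimes I_F)J$ with an isometry $J:\mathbb C^n\to\mathbb C^2\otimes F$. Expand the reflection $U=2JJ^\dagger-I$ in the Pauli matrices:
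$$U=I\otimes u_0+\sum_{k=1}^3\sigma_k\otimes u_k=\begin{pmatrix}u_0+u_3&m^\dagger\\ m&u_0-u_3\end{pmatrix},\qquad m=u_1+iu_2,$$
where the $u_\mu$ are Hermitian. The operator $\langle\psi|JJ^\dagger|\psi\rangle$ on $F$ has the same nonzero eigenvalues as $\Theta(\psi)$. Hence $h_\psi=\langle\psi|U|\psi\rangle$ satisfies $h_\psi^3=h_\psi$ for every $\psi$.

Let $h=u_0+u_3$, so that $\pi=I-h^2$ is the projection onto $\ker h$. From $U^2=I$ we get $m^\dagger m=\pi$, and so $m=m\pi$. Now take $|\psi\rangle=\cos\theta|0\rangle+e^{i\alpha}\sin\theta|1\rangle$, differentiate $h_\psi^3=h_\psi$ at $\theta=0$, and multiply by $\pi$ on both sides. This gives
$$\pi(e^{i\alpha}m^\dagger+e^{-i\alpha}m)\pi=0\qquad\text{for all }\alpha .$$
Thus $\pi m\pi=0$, and $m^2=m\pi m\pi=0$.

The equation $m^2=0$ says that $u_1^2=u_2^2$ and $u_1u_2=-u_2u_1$. It also says that the projections $m^\dagger m$ and $mm^\dagger$ are orthogonal, so their sum $e=4u_1^2$ is a projection. The hypothesis is invariant under the unitary conjugation that permutes the Pauli matrices cyclically. Writing $\gamma_\mu=2u_\mu$, we conclude that $\gamma_1,\gamma_2,\gamma_3$ anticommute and each has square $e$.

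The $I$ and $\sigma_3$ components of $U^2=I$ now read
$$\gamma_0^2=4I-3e,\qquad\tfrac12(\gamma_0\gamma_3+\gamma_3\gamma_0)=-i\gamma_1\gamma_2 . \tag{13}$$
In particular, $e$ commutes with every $\gamma_\mu$. On $\mathbb C^2\otimes\ker e$ we have $U=I\otimes u_0$.

On the range of $e$, all the $\gamma_\mu$ are unitary. Unitaries are extreme points of the unit ball, so (13) forces $\gamma_0\gamma_3=\gamma_3\gamma_0=-i\gamma_1\gamma_2$, and the same holds cyclically. The three operators $\gamma_0\gamma_k$ therefore satisfy the Pauli relations and commute with $\gamma_0$. We can then identify $\operatorname{ran}e$ with $\mathbb C^2\otimes G$ so that $\gamma_0=I\otimes\gamma$ and $\gamma_k=\sigma_k\otimes\gamma$ for a reflection $\gamma$. On this part,
$$U=\tfrac12\Big(I\otimes I+\sum_k\sigma_k\otimes\sigma_k\Big)\otimes\gamma=\mathrm{SWAP}\otimes\gamma .$$

The range of $J$ is the $+1$ eigenspace of $U$, namely
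$$(\mathbb C^2\otimes G_1)\oplus(\mathrm{Sym}^2\mathbb C^2\otimes G_2)\oplus(\wedge^2\mathbb C^2\otimes G_0).$$
Here $G_1$ is the $+1$ eigenspace of $u_0$ in $\ker e$, and $G_2,G_0$ are the $+1$ and $-1$ eigenspaces of $\gamma$. Compressing $X\otimes I_F$ to this space gives (12). ∎

*Proof of Theorem 5.1.* **Sufficiency.** If $\rho$ has eigenvalues $x$ and $1-x$, then $\mathcal C(\rho)$ has eigenvalues $\frac23x$, $\frac23(1-x)$ and $\frac13$. So $S(\mathcal C(\rho))-\frac23S(\rho)$ is constant. For invertible $\sigma$, the relative entropy $D(\rho\|\sigma)$ is the remainder in the first-order Taylor expansion of $-S$ at $\sigma$. Likewise, $D(\mathcal C(\rho)\|\mathcal C(\sigma))$ is that remainder for $-S\circ\mathcal C$. Therefore
$$D(\mathcal C(\rho)\|\mathcal C(\sigma))=\tfrac23D(\rho\|\sigma).$$
If $\sigma$ is pure and $\rho\ne\sigma$, both sides are infinite. It follows that $\Psi_{p,q}$ multiplies relative entropy by $p+2q/3$.

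**Uniqueness.** The Kraus operators $|x\rangle\mapsto\sqrt{2/3}\,\Pi(|x\rangle\otimes|j\rangle)$, for $j=0,1$, give
$$\mathcal C^c(\rho)=\tfrac13(I+\rho^T). \tag{14}$$
At the input $I/2$, the identity, the cloner and the trace have coherent information $\log2$, $\log\frac32$ and $-\log2$. Coherent information is affine under flagged mixtures, which proves (11). So the equivalence class determines $\lambda$ and $q$, and hence $p$.

**Necessity.** Suppose $\eta_{\mathcal N}=\check\eta_{\mathcal N}$. Let $W=\mathcal N(I)$, let $\psi$ be pure, and put $\phi=I-\psi$. Lemma 4.2 gives $b_\psi=b_\phi$, so
$$P_\psi\mathcal N(\psi)P_\psi^\perp=P_\psi b_\phi=0,\qquad\mathcal N(\psi-\phi)=W(P_\psi-P_\phi).$$
By the first identity and (4), every $P_\psi$ commutes with $W$. By the second, $W$ commutes with the whole range of $\mathcal N$, since $I$ and the operators $\psi-\phi$ span $\mathbb M_2$. Moreover,
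$$WP_\psi P_\phi=P_\psi WP_\phi=P_\psi\mathcal N(\phi)P_\phi=0,$$
so $P_\psi$ and $P_\phi$ are orthogonal.

The unital completely positive map $\Theta=W^{-1/2}\mathcal N(\cdot)W^{-1/2}$ satisfies $\Theta(\psi)=\frac12(I+P_\psi-P_\phi)$. Hence Lemma 5.2 applies.

The operator $\sum_k\Theta(\sigma_k)^2$ equals $3$, $2$ and $0$ on the three blocks of (12), so $W$ preserves each block. The spin-$\frac12$ and spin-$1$ representations are irreducible, so $W=(I\otimes W_1)\oplus(I\otimes W_2)\oplus W_0$. Consequently,
$$\mathcal N(\rho)=(\rho\otimes W_1)\oplus\big(\mathcal C(\rho)\otimes\tfrac32W_2\big)\oplus\tfrac12W_0 .$$
The factors $W_j$ do not depend on $\rho$ and can be discarded or prepared again. Thus $\mathcal N$ is equivalent to $\Psi_{p,q}$ with $p=\operatorname{tr}W_1$ and $q=\frac32\operatorname{tr}W_2$. ∎

**Remark 5.3.** No completely positive map $\mathcal R$ satisfies $\mathcal R\circ\mathcal C=\mu\operatorname{id}$ with $\mu>0$. Each Kraus operator $R$ of such a map would obey $R\Pi(x\otimes y)=\ell(y)x$ for a linear functional $\ell$. Symmetry gives $\ell(y)x=\ell(x)y$, and so $\ell=0$. Thus $\mathcal C$ cannot be degraded to any $\mathcal E_\mu$ with $\mu>0$.

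**Remark 5.4.** Theorem 3.1 says that if $\mathcal N$ preserves at least as much relative entropy as $\mathcal E_\lambda$, then $\mathcal N^c$ preserves at most as much as $\mathcal E_\lambda^c$. The statement with both comparisons reversed is false. Indeed, $\eta_{\mathcal C}=2/3$, whereas $\check\eta_{\mathcal C^c}=0$ by [1, Theorem 3.1].

## 6 Application: capacities and less noisy channels

We use the following known facts. The quantum capacity satisfies $Q(\mathcal N)\ge\max_\rho I_c(\mathcal N,\rho)$ [24]. The entanglement-assisted classical capacity is $C_E(\mathcal N)=\max_\rho[S(\rho)+I_c(\mathcal N,\rho)]$ [25]. For erasure channels, $Q(\mathcal E_\lambda)=\max(2\lambda-1,0)\log d$ [26] and $C_E(\mathcal E_\lambda)=2\lambda\log d$.

**Theorem 6.1.** *Let $\lambda=\check\eta_{\mathcal N}$. Then $I_c(\mathcal N,\rho)\ge(2\lambda-1)S(\rho)$ for every state $\rho$. Moreover:*

1. *$C_E(\mathcal N)\ge2\lambda\log d$.*
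2. *If $\lambda\ge1/2$, then $\mathcal N$ is less noisy and $Q(\mathcal N)\ge(2\lambda-1)\log d$.*

*In each of the two capacity bounds, equality holds if and only if $\mathcal N$ is equivalent to $\mathcal E_\lambda$.*

*Proof.* Write $\rho=\sum_xp_x\psi_x$ with all $p_x>0$. A pure input gives the receiver and the environment equal entropy. As in [27], this implies
$$I_c(\mathcal N,\rho)=\sum_xp_x\big[D(\mathcal N(\psi_x)\|\mathcal N(\rho))-D(\mathcal N^c(\psi_x)\|\mathcal N^c(\rho))\big]. \tag{15}$$
The first term in the bracket is at least $\lambda D(\psi_x\|\rho)$. By Theorem 3.1, the second is at most $(1-\lambda)D(\psi_x\|\rho)$. Since $\sum_xp_xD(\psi_x\|\rho)=S(\rho)$, the bound on $I_c$ follows, and the choice $\rho=I/d$ gives the capacity bounds. If $\lambda\ge1/2$, then $\eta_{\mathcal N^c}\le\check\eta_{\mathcal N}$, so $\mathcal N$ is less noisy.

Channels equivalent to $\mathcal E_\lambda$ attain both bounds. Conversely, equality in either bound forces $I_c(\mathcal N,I/d)=(2\lambda-1)\log d$. Apply (15) to an arbitrary orthonormal basis. Every estimate must then be tight, so the nonnegative function
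$$F(\rho)=D(\mathcal N(\rho)\|\mathcal N(I/d))-\lambda D(\rho\|I/d)$$
vanishes on all pure states. It is also convex: for an ensemble $\{p_x,\rho_x\}$ with mean $\rho$,
$$\sum_xp_xF(\rho_x)-F(\rho)=\sum_xp_x\big[D(\mathcal N(\rho_x)\|\mathcal N(\rho))-\lambda D(\rho_x\|\rho)\big]\ge0 .$$
Hence $F=0$, and $S\circ\mathcal N-\lambda S$ is affine. Differentiating twice gives $g_{\mathcal N(\sigma)}(\mathcal N(X))=\lambda g_\sigma(X)$, so $\eta_{\mathcal N}=\lambda$ by Lemma 2.1.

If $d\ge3$, Theorem 4.1 completes the proof. If $d=2$, then $\mathcal N$ is equivalent to some $\Psi_{p,q}$, and (11) forces $q=0$. ∎

In particular, $\mathcal E_{1/2}$ is, up to equivalence, the only channel with expansion coefficient at least $1/2$ and zero quantum capacity.

**Corollary 6.2.** *The qubit-input channels $\Psi_{0,3/4}$ and $\mathcal E_{1/2}$ give the same output relative entropy for every pair of input states, but*
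$$Q(\mathcal E_{1/2})=0,\qquad Q(\Psi_{0,3/4})\ge\tfrac14\log\tfrac{27}{16}>0 .$$

*Proof.* Both channels multiply relative entropy by $1/2$. The lower bound is (11). ∎

Thus both relative coefficients of [1] can equal $1$ for a pair of channels of which only one has positive quantum capacity.

**Remark 6.3.** The first less noisy, non-degradable channels were constructed in [1]. The lossy cloner $\Psi_{0,q}$ gives another family, with an exact threshold. Its complement is equivalent to $q\,\mathcal C^c\oplus(1-q)\operatorname{id}$. By (14), $\mathcal C^c$ is a transposed depolarizing channel that shrinks the Bloch ball by the factor $1/3$, so $\eta_{\mathcal C^c}=1/9$ [4]. Therefore $\Psi_{0,q}$ is less noisy exactly when $\frac23q\ge\frac q9+1-q$, that is, when $q\ge9/14$.

For $q<1$ it is not degradable. A degrading map would give a completely positive $\mathcal R$ with $\mathcal R\circ\Psi_{0,q}=(1-q)\operatorname{id}$. The identity spans an extreme ray of the completely positive cone, so each of the two branches would contribute a multiple of it. The erased branch can only contribute zero, and so can the cloner, by Remark 5.3.

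## 7 Conclusion and Open Problems

A reverse DPI with constant $\lambda$ limits the relative entropy that reaches the environment just as the erasure channel $\mathcal E_\lambda$ does, even when the channel cannot simulate erasure. Equality of the expansion and contraction coefficients identifies the erasure channel for $d\ge3$, while for qubits it also admits the cloner. We leave the following questions open.

**Stability.** Our qubit classification covers exact equality only. Is every qubit-input channel within Le Cam distance $O(\sqrt{\eta_{\mathcal N}-\check\eta_{\mathcal N}})$ of some $\Psi_{p,q}$, uniformly in the output dimension? For $d\ge3$, we have not tried to optimize the factor $d^4$.

**Reference systems.** Theorem 3.1 concerns states of the input system alone. Does it remain true when $\eta_{\mathcal N^c}$ is replaced by a complete or conditional contraction coefficient [1, 11]?

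**Pairs of channels.** Theorem 1.2 lists all channels whose relative entropies are proportional to those of the identity. What is the corresponding list for another reference channel, such as amplitude damping?
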